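# Beyond Tight Optimistic Estimates: Language-Aware Bounds with Guarantees for Subgroup Set Discovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FSSD algorithm prunes its search with an optimistic estimate of the marginal contribution of a subgroup. That estimate is tight over arbitrary sets of objects, but it can lie far above the value of every set that has a description. For any SD-compatible measure and any pattern language, both efficiently computable, we give a polynomial-time estimate that bounds all describable refinements and never exceeds that of FSSD. Its guarantee depends on a Carathéodory number $c$ of the data, which is at most $\max(2,m)$ for $m$ Boolean, nominal or numerical attributes. For convex measures such as WRAcc, it removes at least a fraction $1/c$ of the gap between the FSSD estimate and the best refinement. For all other SD-compatible measures, it is accurate within a factor $c+1$ on the two error counts. Unless P = NP, the fraction $1/c$ is optimal for every fixed $c\ge4$, and also for $c=2,3$ under the Unique Games Conjecture. For linear measures on attribute-value data with $n$ objects, a fraction $1/(c+1)$ is obtained in time $O(mn(m+\log n))$. Finally, for conjunctions of explicitly given conditions, we enumerate the class-relevant subgroups with polynomial delay and polynomial space, which answers a question left open with FSSD.**

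***Index Terms*—Pattern Mining, Subgroup Discovery, Optimistic Estimates.**

## I. Introduction

Subgroup discovery (SD) looks for readable descriptions of regions of a dataset in which a target class is unusually frequent [2]. To avoid redundant output, Belfodil et al. [1] score a set of subgroups by the quality of its union. Their algorithm FSSD builds such a set greedily, and each step is a branch-and-bound search for the subgroup of largest marginal contribution.

This search rests on their main theorem [1, Theorem 1]: for an SD-compatible measure, no subset of a subgroup $s$ contributes more than the set of positive objects of $s$. The bound is attained by that set, so it cannot be lowered as a statement about subsets. However, the search only meets subsets that have a description. The value that matters for pruning is that of the best *subgroup* inside $s$, and the theorem does not say how far above it the bound lies. Four lines of work bear on this issue.

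**(1) Tight estimates.** Estimates that are exact over all subsets are known for many measures [3], [4], [5]. They ignore the pattern language by design. Boley et al. [5] present them as a substitute for the exact value over subgroups, whose computation is as hard as the mining task itself.

**(2) Estimates from unavoidable errors.** Some bounds account for objects that every refinement covers [6], or for objects of opposite classes that no condition separates [7], [8]. They can coincide with the FSSD estimate when it equals the maximum of the measure and the true value is zero (Appendix B).

**(3) Covering algorithms.** For a linear measure, minimizing the errors of a conjunction is a weighted positive-negative partial set cover problem, a relative of red-blue set cover [9], [10]. The general ratios grow polynomially with the input; that of [11] is the cube root of the number of conditions, up to logarithmic factors. The usual linear program loses a factor equal to the number of conditions that a negative object can violate, or $2m$ for $m$ numerical attributes if nested thresholds are exploited. The parameter $c$ used below is never larger than either of these two factors. When $c$ is large, the ratio of [11] can be better than ours.

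**(4) Relevance.** One can also skip the subgroups that are dominated by others [12], [14]. Grosskreutz [13] lists the remaining, *relevant*, subgroups in output-polynomial time. Whether this is possible in polynomial space is stated as open in [1].

**Contributions.** Let $U$ be the FSSD estimate at a node and $V$ the value of its best refinement. Let $c$ be the largest size of a minimal set of positives whose closure contains a given negative.

- We compute in polynomial time an estimate $\psi$ with $V\le\psi\le U$, for every efficiently computable SD-compatible measure and closure operator. It is accurate within a factor $c+1$ on the error counts. For convex measures it satisfies
$$\psi\le U-\frac{U-V}{c},$$
so it is exact when $c=1$ (Theorem 1).
- For fixed $c\ge4$, no polynomial-time estimate replaces $c$ by a smaller constant unless P = NP. The same holds for $c=2,3$ under the Unique Games Conjecture (Theorem 2).
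- For linear measures on attribute-value data, we obtain the factor $c+1$ in time nearly linear in the number of objects (Theorem 3).
- For explicitly given conditions, we list the relevant subgroups with polynomial delay and space, along a tree that these estimates can prune (Theorem 4).

The tools are classical: threshold rounding [15], primal-dual packing [16], the ellipsoid method with a partial separation routine [17], and reverse search [18]. What we add is a relaxation built from the closure operator alone, the sharp threshold $c$, and a canonical parent for relevant subgroups.

**Outline.** Sec. II fixes the notation and Sec. III states the problem. Sec. IV proves the main theorem. Sec. V gives the fast estimate and the enumeration algorithm, and Sec. VI concludes. The appendix contains the hardness proof and an exponential separation from the FSSD estimate.

## II. Preliminaries

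### A. Input dataset

The set $\mathcal G$ of $n$ objects is partitioned into nonempty sets $\mathcal G^+$ of positives and $\mathcal G^-$ of negatives. For $t\subseteq\mathcal G$, we write $t^\pm=t\cap\mathcal G^\pm$, $tpr(t)=|t^+|/|\mathcal G^+|$ and $fpr(t)=|t^-|/|\mathcal G^-|$.

### B. Pattern language

A language is a family $\mathcal C$ of subsets of $\mathcal G$, called *conditions*. A *subgroup* is an intersection of conditions, the empty intersection being $\mathcal G$. The smallest subgroup containing a set $T$ is
$$\mathrm{cl}(T)=\bigcap\{C\in\mathcal C\mid T\subseteq C\}.$$
This is the operator $ext\circ int$ of [1]. Theorem 1 accesses the language only through $\mathrm{cl}$, which we assume computable in polynomial time.

*Attribute-value data* is the setting of [1]. There are $m$ attributes. A numerical attribute $A$ gives the conditions $A\le v$ and $A\ge v$, and a nominal one gives $A=v$, for each observed value $v$. A Boolean attribute gives the single condition $A=1$. The empty set is also a condition if some attribute is not Boolean.

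### C. Quality measures

A measure $\phi:\wp(\mathcal G)\to\mathbb R$ is *SD-compatible* if $\phi(t)\ge\phi(t')$ for all subsets with $tpr(t)\ge tpr(t')$ and $fpr(t)\le fpr(t')$. We assume that its values can be computed and compared in polynomial time.

We call $\phi$ *convex* if $\phi=\Phi(tpr,fpr)$ for a convex function $\Phi$ on $[0,1]^2$ that is nondecreasing in its first argument and nonincreasing in its second. We call it *linear* if $\Phi$ is moreover affine. Accuracy, informedness and
$$\mathrm{WRAcc}=\alpha(1-\alpha)(tpr-fpr),\qquad \alpha=|\mathcal G^+|/n,$$
are linear. The one-sided $\chi^2$ statistic is convex.

The *marginal contribution* of $t$ to a set $\mathcal S$ of subgroups is $\phi_{\mathcal S}(t)=\phi(\bigcup\mathcal S\cup t)-\phi(\bigcup\mathcal S)$.

## III. Problem Definition

### A. Errors of a refinement

Fix a subgroup set $\mathcal S$ and a subgroup $s$, the current node of the search. Put
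$$P=s^+\setminus\bigcup\mathcal S,\qquad N=s^-\setminus\bigcup\mathcal S .$$
The *errors* of $t\subseteq s$ are the objects of $P$ that it loses and the objects of $N$ that it keeps. Their numbers are $a(t)=|P\setminus t|$ and $b(t)=|N\cap t|$. By SD-compatibility,
$$\phi_{\mathcal S}(t)=f(a(t),b(t))$$
for a function $f$ on $\{0,\dots,|P|\}\times\{0,\dots,|N|\}$ that is nonincreasing in both arguments. The estimate of [1, Theorem 1] and the value that it bounds are
$$U=\phi_{\mathcal S}(s^+)=f(0,0),\qquad V=\max\{\phi_{\mathcal S}(t)\mid t\subseteq s\text{ a subgroup}\}.$$

**Problem Statement.** Compute in polynomial time a number $\psi\ge V$ that removes a guaranteed part of the gap $U-V$.

Any $\psi\ge V$ can replace $U$ in FSSD, since the search below $s$ only visits subgroups contained in $s$.

### B. Conflicts

**Definition 1.** A *conflict* is a pair $(T,g)$, where $g\in N$ and $T\subseteq P$ is inclusion-minimal with $g\in\mathrm{cl}(T)$. The *Carathéodory number* $c$ is the smallest integer $c\ge1$ such that $|T|\le c$ for all conflicts.

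A subgroup that contains $T$ also contains $g$. Hence **every subgroup $t\subseteq s$ has an error in $T\cup\{g\}$, for every conflict $(T,g)$**.

If $g\in\mathrm{cl}(T')$ with $T'\subseteq P$, a conflict $(T,g)$ with $T\subseteq T'$ is found by *shrinking*: scan $T'$ once and delete each element whose deletion leaves $g$ in the closure. The result is minimal because $\mathrm{cl}$ is monotone.

The next lemma is a version of the classical bound for products of convex structures [19].

**Lemma 1.** *The size of $T$ in a conflict $(T,g)$ is at most the number of conditions that exclude $g$. For attribute-value data, $c\le\max(2,m)$.*

*Proof.* By minimality, for each $p\in T$ some condition $C_p$ contains $T\setminus\{p\}$ and excludes $g$. It also excludes $p$, since $g\in\mathrm{cl}(T)$. So the conditions $C_p$ are pairwise incomparable, which proves the first claim.

Now let $|T|\ge3$. Any two of the $C_p$ share an element of $T$. Suppose that two of them come from the same attribute. This attribute is not Boolean, because a Boolean attribute has one condition. It is not nominal, because distinct conditions of a nominal attribute are disjoint. So the two conditions are incomparable, intersecting half-lines. They then cover the real line, and one of them contains $g$, a contradiction. Hence $|T|\le m$. □

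## IV. A Conflict-Based Solution

### A. The relaxation

We attach a variable $x_p$ to each $p\in P$ and a variable $z_g$ to each $g\in N$. We write $x(T)=\sum_{p\in T}x_p$, and likewise for $z$. For integers $a,b$, let $K(a,b)$ be the set of points $(x,z)\in[0,1]^{P\cup N}$ such that
$$x(P)\le a,\qquad z(N)\le b,\tag{1}$$
$$x(T)+z_g\ge1\quad\text{for every conflict }(T,g).\tag{2}$$
For each subgroup $t\subseteq s$, the indicator vector of its errors belongs to $K(a(t),b(t))$.

There may be exponentially many constraints (2), and finding the cheapest conflict of $g$ is a set cover problem. We therefore test only a few of them, chosen according to the point.

**Definition 2.** Given $(x,z)$, sort $P$ by nondecreasing $x_p$, breaking ties in a fixed order, and let $P_j$ consist of the first $j$ elements. For each $g\in N\cap\mathrm{cl}(P)$, take the least $j\ge0$ with $g\in\mathrm{cl}(P_j)$ and shrink $P_j$ to obtain a conflict $(T_g,g)$. The point *passes for $(a,b)$* if it lies in the unit cube and satisfies (1), the constraints (2) of the conflicts $(T_g,g)$, and the constraints (2) with $|T|\le1$.

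This test takes polynomial time. Every point of $K(a,b)$ passes, and a point that fails yields a violated constraint of $K(a,b)$.

**Lemma 2.** *In polynomial time one can either find a point that passes for $(a,b)$, or conclude that $K(a,b)$ is empty.*

*Proof.* We use [20, Theorem 6.4.1]. For a rational polyhedron given by a strong separation oracle and a bound on the encoding length of each defining inequality, it finds a point or proves emptiness in oracle-polynomial time. Here each inequality has encoding length $O(n)$.

Run this algorithm on $K(a,b)$. If a queried point passes, stop and output it. Otherwise answer with the violated constraint found by the test. Until we stop, the run coincides with a run that uses a correct separation oracle, so it has polynomial length. If it ends by itself, it either proves emptiness or returns a point of $K(a,b)$, and such a point passes. □

### B. Rounding

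A passing point need not lie in $K(a,b)$, but it can still be rounded. For $0<\theta<1/c$, put
$$t_\theta=\mathrm{cl}(\{p\in P\mid x_p<\theta\}).$$
This is one of the subgroups $\mathrm{cl}(P_j)$. It is contained in $s$ because $s$ is a subgroup containing $P$.

**Lemma 3.** *Let $(x,z)$ pass for $(a,b)$.*

1. *For each $\theta$, we have $a(t_\theta)\le a/\theta$ and $b(t_\theta)\le b/(1-c\theta)$.*
2. *If $\theta$ is uniform in $(0,1/c)$, then $\mathbb E[a(t_\theta)]\le ca$ and $\mathbb E[b(t_\theta)]\le b$.*

*Proof.* If $p\in P\setminus t_\theta$, then $x_p\ge\theta$.

Now let $g\in N\cap t_\theta$. The set $\{p\mid x_p<\theta\}$ is a prefix whose closure contains $g$. It therefore contains the shortest such prefix, and hence $T_g$. Since $|T_g|\le c$, we get $x(T_g)<c\theta$. The tested constraint of $(T_g,g)$ then gives $z_g>1-c\theta$.

Together with (1), these two facts give item 1. For uniform $\theta$, they show that $p$ is lost with probability at most $cx_p$, and that $g$ is kept with probability at most $z_g$. Summing and using (1) gives item 2. □

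### C. The estimate

> **Algorithm 1: Conflict estimate**
>
> **Input:** subgroup set $\mathcal S$, subgroup $s$, measure $\phi$
>
> 1. Apply Lemma 2 to every pair $(a,b)\in\{0,\dots,|P|\}\times\{0,\dots,|N|\}$. *Accept* the pair if a passing point is found.
> 2. Choose an accepted pair $(a,b)$ that maximizes $f$, and let $(x,z)$ be its point.
> 3. **Return** $\psi=f(a,b)$ and the list $L=\{\mathrm{cl}(P_j)\mid 0\le j\le|P|\}$ defined by $x$.

The algorithm does not need to know $c$, and its first line does not depend on the measure.

**Theorem 1.** *Let $\phi$ be SD-compatible, and let $\phi$ and $\mathrm{cl}$ be computable in polynomial time. For every subgroup set $\mathcal S$ and subgroup $s$, Algorithm 1 runs in polynomial time. It returns a number $\psi$ and a list $L$ of subgroups contained in $s$ with the following properties.*

*(i) $V\le\psi\le U$.*

*(ii) Some $t\in L$ satisfies*
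$$\psi\le f\left(\left\lceil\frac{a(t)}{c+1}\right\rceil,\left\lceil\frac{b(t)}{c+1}\right\rceil\right).$$

*(iii) If $\phi$ is convex, some $t\in L$ satisfies $U-\phi_{\mathcal S}(t)\le c\,(U-\psi)$. In particular,*
$$V\le\psi\le U-\frac{U-V}{c}.$$

*Proof.* The running time follows from Lemma 2, as there are at most $(n+1)^2$ pairs.

(i) For each subgroup $t\subseteq s$, the set $K(a(t),b(t))$ is nonempty, so the pair $(a(t),b(t))$ is accepted. Thus line 2 is well defined and $\psi\ge V$. Monotonicity gives $\psi\le f(0,0)=U$.

(ii) Take $t=t_\theta$ with $\theta=1/(c+1)$. Lemma 3 gives $a(t)\le(c+1)a$ and $b(t)\le(c+1)b$. As $a$ and $b$ are integers, the two ceilings are at most $a$ and $b$. The claim follows by monotonicity.

(iii) The true and false positive rates of $\bigcup\mathcal S\cup t$ are affine in $(a(t),b(t))$. So $f$ extends to a convex function on $[0,|P|]\times[0,|N|]$ that is nonincreasing in both arguments.

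Let $\theta$ be uniform in $(0,1/c)$, and put $\bar a=\mathbb E[a(t_\theta)]$ and $\bar b=\mathbb E[b(t_\theta)]$. The point $(\bar a,\bar b)$ lies in this rectangle. By Lemma 3, $\bar a/c\le a$ and $\bar b/c\le b$. Monotonicity, convexity and Jensen's inequality give, in turn,
$$
\begin{aligned}
\psi=f(a,b)&\le f(\bar a/c,\ \bar b/c)\\
&\le\left(1-\tfrac1c\right)f(0,0)+\tfrac1c\,f(\bar a,\bar b)\\
&\le\left(1-\tfrac1c\right)U+\tfrac1c\,\mathbb E[\phi_{\mathcal S}(t_\theta)].
\end{aligned}
$$
Some $t\in L$ has $\phi_{\mathcal S}(t)\ge\mathbb E[\phi_{\mathcal S}(t_\theta)]$, which proves the first claim. The second follows from $\phi_{\mathcal S}(t)\le V$. □

Item (ii) says that $\psi$ is at most the score that an actual subgroup would obtain if both of its error counts were divided by $c+1$. The estimate $U$ sets both counts to zero.

For convex measures, item (iii) gives $\psi<U$ whenever $V<U$, and $\psi=V$ whenever $c=1$. The case of a linear measure with $c=1$ is also an instance of Picard's closure problem [21].

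### D. The factor is optimal

**Theorem 2.** *Fix an integer $c\ge2$ and $0<\varepsilon\le c-1$. Assume $\mathrm P\ne\mathrm{NP}$, and if $c\le3$ assume also the Unique Games Conjecture. Then no polynomial-time algorithm returns, on all datasets with Carathéodory number $c$, a number $\psi$ such that*
$$V\le\psi\le U-\frac{U-V}{c-\varepsilon}.$$
*This holds already for WRAcc with $\mathcal S=\emptyset$ and $s=\mathcal G$, whether the attributes are all Boolean, all nominal or all numerical.*

The proof is in Appendix A. A proof of the Unique Games Conjecture was announced in [24]. Granting it, $\mathrm P\neq\mathrm{NP}$ suffices for every $c\ge2$.

## V. Speeding Up the Search

### A. Discarding branches in nearly linear time

Algorithm 1 is too heavy to run at every node. For a linear measure we have
$$f(a,b)=U-w^+a-w^-b\qquad\text{with } w^+,w^-\ge0,$$
and a greedy packing of conflicts achieves almost the same guarantee.

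> **Algorithm 2: Packing estimate**
>
> 1. Set $r(p)=w^+$ for $p\in P$, $r(g)=w^-$ for $g\in N$, and $\Lambda=0$. Throughout, $Q$ denotes $\{p\in P\mid r(p)>0\}$.
> 2. **For** each $g\in N$, **while** $r(g)>0$ and $g\in\mathrm{cl}(Q)$:
>    - find a conflict $(T,g)$ with $T\subseteq Q$, and let $\delta$ be the minimum of $r$ on $T\cup\{g\}$;
>    - subtract $\delta$ from $r$ on $T\cup\{g\}$, and add $\delta$ to $\Lambda$.
> 3. **Return** $\psi'=U-\Lambda$ and $t=\mathrm{cl}(Q)$.

**Theorem 3.** *For a linear measure, Algorithm 2 returns a subgroup $t\subseteq s$ and a number $\psi'$ such that*
$$V\le\psi'\le U-\frac{U-\phi_{\mathcal S}(t)}{c+1}\le U-\frac{U-V}{c+1}.$$
*On attribute-value data, given $P$ and $N$, it uses $O(mn(m+\log n))$ arithmetic operations and comparisons.*

*Proof.* Call the initial value of $r$ the *weight* of an object. For a subgroup $t'\subseteq s$, the total weight of its errors is $U-\phi_{\mathcal S}(t')$. Each iteration subtracts $\delta$ from at least one error of $t'$, and $r$ stays nonnegative. Hence $\Lambda\le U-\phi_{\mathcal S}(t')$, and so $\psi'\ge V$.

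Every error of the returned subgroup $t$ ends with $r=0$. This is clear for a lost positive. A kept negative $g$ was in $\mathrm{cl}(Q)$ when its loop ended, because $Q$ only shrinks, so that loop ended with $r(g)=0$. Each iteration subtracts at most $(c+1)\delta$ in total. Therefore $U-\phi_{\mathcal S}(t)\le(c+1)\Lambda$. The last inequality of the theorem follows from $\phi_{\mathcal S}(t)\le V$.

Each iteration brings some value of $r$ to zero, so there are at most $n$ iterations and $2n$ loop tests. Sort $P$ along each attribute, ordering nominal values arbitrarily, in time $O(mn\log n)$. In each sorted list, keep pointers to the first and last elements of $Q$. These pointers move $O(mn)$ times in total.

Let $W$ be the set of the at most $2m$ objects pointed to. Every condition is an interval in the order of its attribute, so it contains $Q$ if and only if it contains $W$. Thus $\mathrm{cl}(W)=\mathrm{cl}(Q)$, and a conflict can be found by shrinking $W$.

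Given the minimum and maximum of a set on each attribute, membership of $g$ in its closure is decided in time $O(m)$. Precompute these extremes for all suffixes of $W$, and maintain them for the elements retained so far. Each deletion test then costs $O(m)$, and each iteration costs $O(m^2)$. □

### B. Discarding non-relevant subgroups

In this subsection the family $\mathcal C$ is given explicitly. This covers attribute-value data, where $|\mathcal C|\le2mn+1$.

A subgroup $u$ *dominates* $t$ if $u^+\supseteq t^+$ and $u^-\subseteq t^-$. A subgroup is *relevant* if no other subgroup dominates it. Domination is a partial order, so every SD-compatible measure attains its maximum over subgroups at a relevant one.

The following is a form of the characterization of Garriga et al. [12].

**Lemma 4.** *A subgroup $t$ is relevant if and only if $t=\mathrm{cl}(t^+)$ and, for each $p\in\mathcal G^+\setminus t$, the subgroup $\mathrm{cl}(t^+\cup\{p\})$ contains a negative outside $t$.*

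*Proof.* The subgroup $\mathrm{cl}(t^+)\subseteq t$ dominates $t$. So does $\mathrm{cl}(t^+\cup\{p\})$ if it has no negative outside $t$. This proves necessity.

Conversely, let $t=\mathrm{cl}(t^+)$ be dominated by $u\ne t$. Then $u\supseteq t$ and $u^-=t^-$, so $u$ contains a positive $p\notin t$. The subgroup $\mathrm{cl}(t^+\cup\{p\})\subseteq u$ has no negative outside $t$. □

Relevance can thus be tested in polynomial time. The *root* $\mathrm{cl}(\mathcal G^+)$ is relevant, and every other relevant subgroup misses some positive.

Fix an order on the objects. For a relevant subgroup $t$ other than the root, define its *parent* $\pi(t)$ as follows.

1. Among the positives outside $t$, take the first $p$ for which $\mathrm{cl}(t^+\cup\{p\})$ has the fewest negatives. Call this number $\mu$, and set $u=\mathrm{cl}(t^+\cup\{p\})$.
2. Scan the positives $q$ in order. Replace $u$ by $\mathrm{cl}(u^+\cup\{q\})$ whenever this adds no negative. The final $u$ is $\pi(t)$.

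**Lemma 5.** *The subgroup $\pi(t)$ is relevant and has strictly more positives than $t$. Moreover, $t\subseteq\pi(t)$, and $t=\mathrm{cl}(\pi(t)^+\cap C)$ for some $C\in\mathcal C$.*

*Proof.* Each $u$ is the closure of a set of positives, so $u=\mathrm{cl}(u^+)$. During the scan $u$ grows while $u^-$ stays fixed. A positive that is rejected would therefore still add a negative at the end. By Lemma 4, $\pi(t)$ is relevant. It contains $t$ and $p$, and it has exactly $\mu$ negatives.

By Lemma 4 applied to $t$, there is a negative $g\in\pi(t)\setminus t$. As $t$ is a subgroup, some condition $C$ contains $t$ and excludes $g$. Suppose that a positive $q\notin t$ belongs to $\pi(t)\cap C$. Then $\mathrm{cl}(t^+\cup\{q\})\subseteq\pi(t)\cap C$ has fewer than $\mu$ negatives, contradicting the definition of $\mu$. Hence $\pi(t)^+\cap C=t^+$, and the closure of this set is $t$. □

**Theorem 4.** *For an explicitly given family $\mathcal C$, the relevant subgroups can be listed without repetition, with delay and space polynomial in $n+|\mathcal C|$. The listing is a depth-first traversal of a tree in which each child is contained in its parent.*

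*Proof.* By Lemma 5, the map $\pi$ defines a tree of depth at most $|\mathcal G^+|$ on the relevant subgroups. Start at the root. On entering a node $y$, output it. Then, for each $C\in\mathcal C$ in order, compute $t=\mathrm{cl}(y^+\cap C)$ and descend to $t$ if:

- $t$ is relevant and is not the root;
- $\pi(t)=y$;
- no earlier condition yields the same $t$ from $y$.

By Lemma 5, each child of $y$ is entered exactly once. All three tests take polynomial time and need no record of earlier output. We store one subgroup and one condition index per level, so the space is polynomial. Between two outputs we only resume scans along the current path, so the delay is polynomial. □

Generating relevant patterns from other relevant patterns goes back to [13]. The canonical parent is what removes the need to store them.

### C. Discussion

These results combine in one greedy step of FSSD. Delete the objects of $\bigcup\mathcal S$, restrict the conditions to the remaining objects, and traverse the tree of Theorem 4. A node $y$ corresponds to the original subgroup $\mathrm{cl}(y)$, which has the same uncovered objects. Its subtree is skipped when the estimate at $\mathrm{cl}(y)$ does not exceed the best contribution found so far. The step remains exact, uses polynomial space, and enters only relevant subgroups of the restricted dataset.

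The estimate $\psi$ also subsumes the two kinds of unavoidable errors from Sec. I, because a passing point satisfies (2) whenever $|T|\le1$. A negative in $\mathrm{cl}(\emptyset)$ has $z_g=1$. In a class $E$ of objects that no condition separates, $x_p+z_g\ge1$ holds for all $p\in E\cap P$ and $g\in E\cap N$. For a linear measure, $E$ therefore contributes at least $\min(w^+|E\cap P|,\,w^-|E\cap N|)$ to $U-\psi$.

Appendix B gives datasets on which these earlier bounds gain nothing at the root and FSSD visits exponentially many nodes, while either of our estimates stops the search at the root.

## VI. Conclusion

The FSSD estimate can be lowered in polynomial time, with a guarantee, once it is compared with subgroups instead of arbitrary subsets. For convex measures a fraction $1/c$ of its excess can always be removed, and this fraction is optimal under the assumptions of Theorem 2. For explicitly given conditions, the search can also be confined to relevant subgroups in polynomial space.

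Our guarantees concern the gap at a node of one greedy step. They do not give an approximation ratio for the final subgroup set. We have not evaluated the algorithms experimentally, and we do not know whether the factor $c+1$ in Theorem 1(ii) is optimal.

## Appendix

### A. The factor $c$ cannot be improved

We use the following result. For fixed $c$ and $0<\varepsilon\le c-1$, it is NP-hard to estimate the size $\tau$ of a minimum vertex cover of a $c$-uniform hypergraph within a factor $c-\varepsilon$. This holds unconditionally for $c\ge4$ [23, Theorems 1.6 and 4.1, Remark 1.8], and for all $c\ge2$ under the Unique Games Conjecture [22].

*Proof of Theorem 2.* Let $(X,E)$ be a $c$-uniform hypergraph with at least one edge. Repeat edges until $M=|E|>|X|$, which does not change $\tau$. Build a dataset with one Boolean attribute per vertex and the following objects:

- for each $v\in X$, a positive $p_v$ equal to $0$ on $v$ and to $1$ elsewhere;
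- $M-|X|$ positives equal to $1$ everywhere;
- for each $e\in E$, a negative $g_e$ equal to $0$ on $e$ and to $1$ elsewhere.

For $T\subseteq\mathcal G^+$, we have $g_e\in\mathrm{cl}(T)$ if and only if $p_v\in T$ for all $v\in e$. So the Carathéodory number is exactly $c$.

Both classes have $M$ objects, so $U=1/4$ and $w^+=w^-=1/(4M)$. The subgroup that requires the attributes of $Y\subseteq X$ loses $|Y|$ positives. It keeps one negative for each edge disjoint from $Y$. A minimum vertex cover thus gives $\tau$ errors. No $Y$ gives fewer, since adding one vertex from each missed edge turns $Y$ into a cover. Hence $4M(U-V)=\tau$.

An estimate as in the theorem would therefore satisfy
$$\frac{\tau}{c-\varepsilon}\le4M(U-\psi)\le\tau,$$
and would estimate $\tau$ within a factor $c-\varepsilon$.

Finally, read the same attributes as nominal or as numerical. The conflicts are unchanged. Indeed, the objects $p_v$ with $v\in e$ are still needed to bring $g_e$ into the closure, and they suffice because they equal $1$ on every attribute outside $e$. Each new subgroup is empty or requires some attribute to be $0$. It therefore loses at least $M-1\ge\tau$ positives, so $V$ is unchanged as well. □

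### B. The FSSD estimate provides no guarantee

Following [1], a subgroup $t$ is *closed on the positives* if $t=\mathrm{cl}(t^+)$. These are the nodes of the FSSD search.

**Proposition 1.** *For each $d\ge1$ there is a Boolean dataset with $2d$ objects and $2d$ attributes such that, for WRAcc and $\mathcal S=\emptyset$, the following hold.*

1. *At the root, $U=1/4$ and $V=0$. No two objects have the same description, and no object satisfies all conditions.*
2. *A top-down search of the subgroups closed on the positives that prunes with the FSSD estimate visits at least $2^d-1$ nodes.*
3. *Algorithms 1 and 2 both return the estimate $0$ at the root.*

*Proof.* Take attributes $A_i,B_i$ for $1\le i\le d$. The positive $p_i$ is $0$ exactly on $A_i$ and $B_i$. The negative $g_i$ is $0$ exactly on $A_i$. For $T\subseteq\mathcal G^+$,
$$\mathrm{cl}(T)=T\cup\{g_i\mid p_i\in T\}.$$
Every subgroup therefore has $tpr\le fpr$, with equality at the root $\mathcal G$. This gives item 1.

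The $2^d$ subgroups $\mathrm{cl}(T)$ are distinct and closed on the positives. The FSSD estimate of $\mathrm{cl}(T)$ is $|T|/(4d)$, which exceeds $V$ whenever $T\ne\emptyset$. None of these nodes is pruned, which gives item 2.

The conflicts are the pairs $(\{p_i\},g_i)$, so $c=1$ and Theorem 1 gives $\psi=V=0$. Algorithm 2 uses each of the $d$ conflicts once, with $\delta=1/(4d)$. Thus $\Lambda=1/4$ and $\psi'=0$. □
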